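\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\DeclareMathOperator{\dev}{dev}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title[The Fuller phenomenon in control of epidemics]{The Fuller Phenomenon in Fokker-Planck Control of Epidemics with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study open loop optimal control of the Fokker-Planck equation for a stochastic susceptible-infected-recovered model with births, deaths, proportional noise and uncertain initial data. The cost is expected prevalence plus an $L^1$ control cost. We assume that the cheapest endemic steady state uses an intermediate level of treatment, that non-pharmaceutical interventions are priced above an explicit threshold, and that vaccination is not priced exactly at break-even. The noise must lie below a level which is independent of the horizon and of the initial law. We prove that, for every initial law with finite positive and negative moments and every sufficiently long horizon, every optimal treatment has infinite total variation. For all but a bounded time it follows a smooth singular arc of order two, close to an explicit square root law. It leaves this arc through infinitely many switches which accumulate geometrically. If the initial law is concentrated near a point other than the steady state and the noise is small enough, it enters the arc in the same way. In this regime, every bound on the total variation of the controls excludes all optimal policies.
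\end{abstract}

\maketitle

\section{Introduction}

When the cost of an intervention is proportional to its use, one expects the optimal response to an epidemic to be simple: each measure is turned on and off a few times. We show that in the basic model of an endemic disease this expectation fails over an explicit range of prices. The failure occurs in the deterministic model, and it survives uncertain initial data and small noise.

Our starting point is the framework of Parkinson and Roy \cite{PR}, who control the Fokker-Planck equation of a stochastic susceptible-infected-recovered (SIR) model by non-pharmaceutical interventions (NPIs), vaccination and treatment; see \cite{PR2} for a feedback version. One of their motivations is that bang-bang policies computed for a single trajectory are fragile. They prove existence of optimal controls among those with total variation at most $M$, a class chosen to accommodate bang-bang policies. This leaves two questions. What do the optimal controls of the distribution look like when the cost is $L^1$? Is the bound $M$ harmless once it is large?

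For deterministic SIR models without births, many problems with linear cost or minimal time are solved by controls with one or two switches \cite{MW,Behncke,HD,Bolzoni,Freddi}. In a model with demography, Ledzewicz, Aghaee and Sch\"attler \cite{LAS} computed singular vaccination together with bang-bang treatment. Atkins et al.\ \cite{Atkins} revisited that problem with the total variation penalty of \cite{CGPT}, and noted how difficult it is to tell numerical oscillation from true chattering.

Chattering, the accumulation of infinitely many switches in finite time, was discovered by Fuller \cite{Fuller}. Its finite dimensional theory is developed in \cite{Marchal,Kupka,ZB}. In biology it appears in models of cancer therapy \cite{LS} and microbial production \cite{Caillau}. The latter work, where it accompanies a turnpike, is close in spirit to the deterministic case of our result. For partial differential equations, chattering is known for a vibrating bar \cite{Manita} and for a parabolic boundary control problem with a specially constructed terminal target \cite{Christof}. We know of no earlier proof that it occurs for global minimizers in the basic SIR model, with or without noise.

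The mechanism is easiest to see when there is no noise and the treatment rate $\eta$ is the only control. Let $b$ be the birth rate, $\beta$ the infection rate and $c$ the price of treatment. Along every trajectory,
\[
I+c\eta=\frac{b}{\beta S}+c\beta S+\text{constant}-\frac{d}{dt}\Big(\frac1\beta\log S+c\log I\Big).
\]
The policy-maker is therefore trying to hold $S$ at the minimum of a strictly convex function, using a control which first appears in $\ddot S$. This is a nonlinear version of Fuller's problem. The best removal rate of infected individuals is $\sqrt{b/c}$, whatever the value of $\beta$.

With uncertainty the state is a probability distribution, and the finite dimensional theory does not apply. We show that the control still first appears in the fourth derivative of the switching function along singular arcs, for every noise level and every initial law. For small noise we then bound the state and the adjoint uniformly in the horizon. Together these facts give theorem~\ref{thm:main}: under the price conditions \eqref{eq:A}, with small proportional noise, an initial law with finite moments and a long horizon, \emph{every} optimal treatment chatters. In this regime the answer to the second question is no. In the deterministic problem with treatment alone, our range of prices is sharp up to its endpoints.

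In section~\ref{sec:model} we set up the problem and state the theorem. Section~\ref{sec:analysis} contains the estimates that are uniform in the horizon, and section~\ref{sec:switch} studies the switching function. In section~\ref{sec:results} we prove the theorem and its consequences, and section~\ref{sec:conclusion} lists some open questions. Three lemmas are proved in the appendix.

\section{The controlled stochastic SIR model and the main theorem}\label{sec:model}

We use the model of \cite{PR} with noise proportional to each compartment, one of the standard choices discussed there:
\begin{equation}\label{eq:SIR}
\begin{split}
dS&=\big(b-(1-\alpha)\beta SI-(v+\delta)S\big)dt+\sigma_1S\,dB_1,\\
dI&=\big((1-\alpha)\beta SI-(\gamma+\eta+\delta)I\big)dt+\sigma_2I\,dB_2.
\end{split}
\end{equation}
Here $b,\beta,\gamma,\delta>0$, and $B_1,B_2$ are independent Brownian motions, independent of the initial data. A \emph{control} is a deterministic measurable map $u=(\alpha,v,\eta)$ from $[0,T]$ to
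\[
R_U=[0,\alpha_{\max}]\times[0,v_{\max}]\times[0,\eta_{\max}],\qquad \alpha_{\max}\le1 .
\]
Its components represent NPIs, vaccination and treatment. We identify controls which agree almost everywhere, and write $k=\gamma+\delta+\eta$.

We work in the variables $z=(x,y)=(\log S,\log I)$, and regard $S,I$ as functions of $z$. For a control value $w=(\alpha,v,\eta)$, the process $Z_t=(\log S_t,\log I_t)$ has generator
\[
\cL_w=F(z,w)\cdot\nabla+\frac{\sigma_1^2}2\partial_x^2+\frac{\sigma_2^2}2\partial_y^2,\qquad
F=\begin{bmatrix} b/S-(1-\alpha)\beta I-\delta-v-\sigma_1^2/2\\ (1-\alpha)\beta S-k-\sigma_2^2/2\end{bmatrix}.
\]
Its law $f(\cdot,t)$ solves the Fokker-Planck equation
\[
\partial_tf+\nabla\cdot\big(F(z,u)f\big)=\tfrac12\big(\sigma_1^2f_{xx}+\sigma_2^2f_{yy}\big)\quad\text{in }\R^2\times(0,T],\qquad f(\cdot,0)=f_0 .
\]
The equation is uniformly parabolic if $\sigma_1\sigma_2\ne0$, but we allow either coefficient to vanish. We always assume that \emph{$S_0^{\pm1}$ and $I_0^{\pm1}$ have finite moments of all orders}. This covers point masses, laws with compact support in the open quadrant, and lognormal laws. We minimize
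\begin{equation}\label{eq:J}
J(u)=\int_0^T\big(\E I_t+\ell(u(t))\big)dt,\qquad \ell(w)=c_\alpha\alpha+c_vv+c\eta,
\end{equation}
where $c_\alpha,c_v,c>0$. This is the prevalence objective of Scenario 1 in \cite{PR} with a weighted, purely $L^1$ control cost.

Let $v^*=v_{\max}$ if $c_v<1/\beta$, and $v^*=0$ otherwise. Define
\[
k^*=\sqrt{b/c},\qquad \eta^*=k^*-\gamma-\delta,\qquad S^*=\frac{k^*}\beta,\qquad I^*=\sqrt{bc}-\frac{\delta+v^*}{\beta}.
\]
Our standing assumption is
\begin{equation}\label{eq:A}\tag{A}
0<\eta^*<\eta_{\max},\qquad I^*>0,\qquad c_\alpha>2\sqrt{bc},\qquad c_v\ne1/\beta .
\end{equation}
We put $u^*=(0,v^*,\eta^*)$ and $z^*=(\log S^*,\log I^*)$. Without noise or NPIs, the endemic steady state has $I=b/k-(\delta+v)/\beta$. The first two conditions thus say that the cheapest such state uses an intermediate level of treatment. The third is no restriction if $\alpha_{\max}=0$, and the fourth is none if $v_{\max}=0$.

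Given a control $u$, define its adjoint and Hamiltonian by
\[
V(t,z)=\E\Big[\int_t^TI_r\,dr\,\Big|\,Z_t=z\Big],\qquad H(t,w)=\ell(w)+\E\big[\cL_wV(t,Z_t)\big].
\]
We call $u$ an \emph{extremal} if it satisfies the Pontryagin minimum principle $H(t,u(t))=\min_{R_U}H(t,\cdot)$ for a.e.\ $t$. We say that $\eta$ \emph{chatters to the right of} $t_0$ if there are times $s_n\downarrow t_0$ such that $\eta$ alternates between $0$ and $\eta_{\max}$ on the intervals $(s_{n+1},s_n)$, and
\begin{equation}\label{eq:ratio}
\frac{s_n-t_0}{s_{n+2}-t_0}\longrightarrow\rho\quad\text{for some }\rho\in(1,\infty).
\end{equation}
Chattering to the left is defined symmetrically. The \emph{parameters} are $b,\beta,\gamma,\delta$, the prices and the control bounds. They do not include $\sigma=(\sigma_1,\sigma_2)$, $T$ or $f_0$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A} and fix $0<\nu<\min(\eta^*,\eta_{\max}-\eta^*)$. There are $\sigma_0,\eps_0>0$, depending only on $\nu$ and the parameters, and a time $\tau$, depending also on $f_0$, with the following property. Let $|\sigma|\le\sigma_0$ and $T>2\tau$. Let $u$ be an optimal control, or more generally an extremal with $J(u)\le\min J+\eps_0$. Then there are $t_1\in[0,\tau]$ and $t_2\in[T-\tau,T)$ such that:
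\begin{itemize}
\item[(a)] On $[t_1,t_2]$ we have $\alpha=0$, $v=v^*$ and $\partial_\eta H=0$. On this interval $\eta$ is $C^\infty$ and $|\eta-\eta^*|<\nu$.
\item[(b)] The treatment $\eta$ chatters to the right of $t_2$. In particular, it has infinite total variation.
\item[(c)] For each $z_0\ne z^*$ there is $r_0>0$, depending only on $z_0$, $\nu$ and the parameters, such that if $f_0$ is supported within distance $r_0$ of $z_0$, $|\sigma|\le r_0$ and $u$ is optimal, then $t_1>0$ and $\eta$ chatters to the left of $t_1$.
\item[(d)] If $\alpha_{\max}=v_{\max}=0$, then $\eta$ is bang-bang on $(t_2,T]$, with switches accumulating only at $t_2$. In the situation of \emph{(c)}, it is also bang-bang on $[0,t_1)$, with switches accumulating only at $t_1$.
\end{itemize}
\end{theorem}

\begin{remark}
With the rates $b=\delta=0.01$, $\beta=3$, $\gamma=1$, $\eta_{\max}=0.25$ of \cite{PR}, assumption \eqref{eq:A} holds for $0.0063\le c\le0.0098$, $c_\alpha\ge0.02$ and $c_v>1/3$. The simulations in \cite{PR} use other prices, an additional $L^2$ cost and noise proportional to $SI$, so the theorem does not apply to them.
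\end{remark}

\section{Analysis of the control problem on long horizons}\label{sec:analysis}

From now on $|\sigma|\le1$, and $C$ denotes constants which depend only on the parameters. For a given control, $Z_t^{s,z}$ is the solution starting from $z$ at time $s$, and $P_{s,t}\varphi(z)=\E\varphi(Z_t^{s,z})$. We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable.

For each Brownian path, $Z-(\sigma_1B_1,\sigma_2B_2)$ solves an ordinary differential equation which is smooth in the state and affine in the control. Solutions are global: the first equation bounds $x$ above, the second then bounds $|y|$, and the first then bounds $x$ below. Hence $z\mapsto Z_t^{s,z}$ is smooth. The Arzel\`a-Ascoli theorem and uniqueness give the following continuity property.
\begin{itemize}
\item[(C)] If the controls converge weak-$*$, and the noise levels and initial data converge, then $Z_t$ and $\nabla_zZ_t$ converge in probability, uniformly on bounded time intervals.
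\end{itemize}

We measure the distance of a control from $u^*$ on $[s,t]$ by
\[
\dev(s,t)=\max_{s\le r\le r'\le t}\Big|\int_r^{r'}(u-u^*)\Big| .
\]
Since $0$ and $v^*$ are endpoints of their ranges, this bounds the integrals of $\alpha$ and $|v-v^*|$. We measure tangent vectors at $z$ by
\[
|\xi|_z^2=(S/I)\,\xi_1^2+\xi_2^2 ,
\]
and let $\Gamma_{s,t}(z)$ be the norm of $\nabla_zZ_t^{s,z}$ with respect to these norms at $z$ and $Z_t^{s,z}$.

\begin{lemma}\label{lem:moments}
There are a smooth function $R\ge1$, comparable to $1+S^2+I^2+S^{-1}+I^{-1}$, and constants $C_0\ge1$, $\lambda>0$, such that the following hold for every control and every $m\ge1$.
\begin{itemize}
\item[(a)] $\|R(Z_t^{s,z})\|_m\le e^{C_0(1+m|\sigma|^2)(t-s)}R(z)$ and $\|\Gamma_{s,t}(z)\|_m\le2e^{C_0(1+m|\sigma|^2)(t-s)}$.
\item[(b)] If $\dev(s,t)\le1$ and $C_0m|\sigma|^2\le1$, then $\|R(Z_t^{s,z})\|_m\le C_0\big(e^{-\lambda(t-s)}R(z)+1\big)$.
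\item[(c)] For $j\ge1$ and $t-s\le T'$, we have $\|\nabla^j_zZ_t^{s,z}\|_m\le C_{j,m,T'}R(z)^{n_j}$, where $n_j$ depends only on $j$.
\end{itemize}
\end{lemma}

The proof is in the appendix. The lemma allows us to differentiate under the expectation. Thus $V$ is smooth in $z$, each derivative is bounded on $[0,T]$ by a multiple of a power of $R$, and $\partial_tV+\cL_uV+I=0$ holds in integrated form. These bounds justify the uses of It\^o's formula below.

\begin{proposition}\label{prop:exist}
An optimal control exists, and every optimal control is an extremal.
\end{proposition}

\begin{proof}
By (C) and lemma~\ref{lem:moments}, $J$ is weak-$*$ continuous on the weak-$*$ compact set of controls. Let $u$ be a minimizer, and let $\tilde u$ be another control with state $\tilde Z$. As in \cite[Lemma 3.2]{PR}, It\^o's formula for $V(t,\tilde Z_t)$ gives
\[
J(\tilde u)-J(u)=\int_0^T\Big(\ell(\tilde u)-\ell(u)+\E\big[(\cL_{\tilde u}-\cL_u)V(t,\tilde Z_t)\big]\Big)dt .
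\]
Take $\tilde u=u+\eps(\bar u-u)$, divide by $\eps$ and let $\eps\downarrow0$. We obtain $\int_0^T[H(t,\bar u)-H(t,u)]dt\ge0$ for every control $\bar u$, which implies the pointwise condition.
\end{proof}

We next rewrite the cost using a storage function, as in the dissipativity approach to turnpike theorems \cite{GM}. Let $\Lambda(z)=x/\beta+cy$. Direct computation gives
\begin{equation}\label{eq:storage}
I+\ell(w)+\cL_w\Lambda=j_\sigma+\Pi(z,w),
\end{equation}
where $j_\sigma$ is independent of $(z,w)$ and
\[
\Pi(z,w)=\frac b{\beta S}+c\beta(1-\alpha)S-2\sqrt{bc}+(I+c_\alpha)\alpha+\Big|c_v-\frac1\beta\Big|\,|v-v^*| .
\]
Since $\sqrt{1-\alpha}\ge1-\alpha$,
\begin{equation}\label{eq:Pi}
\Pi\ge\Big(\sqrt{b/(\beta S)}-\sqrt{c\beta(1-\alpha)S}\Big)^2+(c_\alpha-2\sqrt{bc})\alpha+\Big|c_v-\frac1\beta\Big|\,|v-v^*|\ge0 .
\end{equation}
Note that $\Pi$ does not depend on $\eta$. Define
\[
h=\Pi(\cdot,u^*)=\frac b{\beta S}+c\beta S-2\sqrt{bc},\qquad \cD(s,t)=\int_s^t\E\,\Pi(Z_r,u(r))\,dr,\qquad q=V-\Lambda .
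\]
By \eqref{eq:storage},
\begin{equation}\label{eq:cost}
J(u)=j_\sigma T+\E\Lambda(Z_0)-\E\Lambda(Z_T)+\cD(0,T).
\end{equation}
Also $q(T)=-\Lambda$ and, up to terms independent of $z$,
\begin{equation}\label{eq:adj}
\partial_tq+\cL_uq=-\Pi(\cdot,u),\qquad q(s)=P_{s,t}q(t)+\int_s^tP_{s,r}\Pi(\cdot,u(r))\,dr .
\end{equation}

\begin{lemma}\label{lem:rigid}
Consider a sequence of controls $u^n$, arbitrary initial laws and noise levels $\sigma^n\to0$ such that $\cD^n(0,1)\to0$. Then $\dev^n(0,1)\to0$, and $\sup_{[0,1]}|Z_t^n-z^*|\to0$ in probability.
\end{lemma}

\begin{proof}
It suffices to prove the claim along a further subsequence of any subsequence. We may therefore assume that $\sum_n(\cD^n(0,1)+|\sigma^n|)<\infty$ and that $\eta^n$ converges weak-$*$ to some $\bar\eta$. Realize all the processes on one probability space. Almost surely, the noise terms tend to zero uniformly and $\sum_n\Pi(Z^n,u^n)\in L^1(0,1)$. Fix such a sample.

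By \eqref{eq:Pi}, $\alpha^n\to0$, $v^n\to v^*$ and $S^n\to S^*$ for a.e.\ $t$. Moreover $1/S^n$ and $(1-\alpha^n)S^n$ are at most $C(1+\Pi(Z^n,u^n))$, so they converge in $L^1$. The state equations give, uniformly in $t$,
\[
y_t^n-y_0^n\to Y(t):=\int_0^t(\eta^*-\bar\eta),\qquad
x_t^n-x_0^n=\beta I^*t-\beta I_0^n\int_0^t(1-\alpha^n)e^{y_r^n-y_0^n}dr+o(1).
\]
Since $x_t^n\to x^*$ for a.e.\ $t$, we get $I_0^n\int_s^te^Y\to I^*(t-s)$ for a.e.\ $s<t$. As $I^*>0$ and $Y(0)=0$, this forces $Y\equiv0$ and $I_0^n\to I^*$. Hence $\bar\eta=\eta^*$, and the same two relations show that $Z^n\to z^*$ uniformly.
\end{proof}

To estimate the adjoint we use weighted gradient seminorms, an idea borrowed from Hairer and Mattingly \cite{HM}. For $W=R^p$, let
\[
[\varphi]_j=\sup_z\frac{|\nabla^j\varphi(z)|_z}{W(z)^j},
\]
where the numerator is the norm of the $j$-linear form $\nabla^j\varphi(z)$ with respect to $|\cdot|_z$.

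\begin{lemma}\label{lem:contract}
For every sufficiently large $p$ there are $L,\Theta\ge1$, $\eps_1\in(0,1]$ and a seminorm $[\cdot]$ equivalent to $\sum_{j=1}^4[\cdot]_j$, such that the following holds for $|\sigma|\le\eps_1$. If $t-s\le2L$, then
\[
[P_{s,t}\varphi]\le\Theta[\varphi],\qquad P_{s,t}W^5\le\Theta W^5 .
\]
If $L\le t-s\le2L$ and $\dev(s,t)\le\eps_1$, then
\[
[P_{s,t}\varphi]\le\tfrac14[\varphi],\qquad P_{s,t}W^5\le\tfrac14W^5+\Theta .
\]
\end{lemma}

The proof is in the appendix. We fix $p$ so large that $W^{1/2}$ dominates the finitely many fixed powers of $R$ which occur below, and we assume $|\sigma|\le\eps_1$. Then $[\Lambda]$ and $[\Pi(\cdot,w)]$ are at most $C$.

A \emph{window} is a time interval with length in $[L,2L]$. It is \emph{good} if $\dev\le\eps_1$ on it, and \emph{bad} otherwise. Covering a window by unit subintervals and applying lemma~\ref{lem:rigid}, we find $\Delta>0$ such that
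\begin{equation}\label{eq:bad}
\cD(s,t)\ge\Delta\quad\text{for every bad window $[s,t]$, provided }|\sigma|\le\Delta .
\end{equation}

The norm $|\cdot|_z$ is within a factor $CR$ of the Euclidean norm, so $|\nabla^j\varphi|\le C[\varphi](RW)^j$ for $1\le j\le4$. Since $R$ is comparable to a convex function of $z$, integration along a segment gives
\begin{equation}\label{eq:osc}
|\varphi(z)-\varphi(z^*)|\le C[\varphi]\chi(z),\qquad \chi(z):=W(z)^2\min(1,|z-z^*|).
\end{equation}
We will follow the three quantities
\[
\fm(t)=\E W(Z_t)^5,\qquad \fn(t)=[q(t)],\qquad e(t)=\E\chi(Z_t)\le\fm(t).
\]

\begin{lemma}\label{lem:compare}
If $J(u)\le\min J+\eps$ and $0\le s<t\le T$, then
\begin{equation}\label{eq:compare}
\cD(s,t)\le C\big(1+\fn(t)\big)\big(e(s)+e(t)+|\sigma|^2\big)+C|\sigma|^2(t-s)+\eps .
\end{equation}
If $t=T$, then $e(t)$ may be replaced by $\fm(s)$.
\end{lemma}

\begin{proof}
Let $P_r^*$ be the semigroup for the constant control $u^*$. Lemma~\ref{lem:contract} gives $[P_r^*\varphi]\le C4^{-r/L}[\varphi]$. We have $\partial_rP_r^*\varphi=\cL_{u^*}P_r^*\varphi$, and all coefficients of $\cL_{u^*}$ are $O(|\sigma|^2)$ at $z^*$. Integrating in $r$ at that point and using \eqref{eq:osc}, we obtain
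\begin{equation}\label{eq:const}
|P_r^*\varphi(z)-\varphi(z^*)|\le C[\varphi]\big(4^{-r/L}\chi(z)+|\sigma|^2\big).
\end{equation}

Let $\bar u$ equal $u^*$ on $[s,t]$ and $u$ elsewhere, and let $\bar Z$ be its state. The two controls have the same adjoint at time $t$. By \eqref{eq:storage},
\[
\eps\ge J(u)-J(\bar u)=\cD(s,t)+\E q(t,Z_t)-\int_s^t\E h(\bar Z_r)\,dr-\E q(t,\bar Z_t).
\]
Apply \eqref{eq:const} to $h$, which vanishes at $z^*$, and to $q(t)$. It remains to bound $q(t,z^*)-\E q(t,Z_t)$ from above. By \eqref{eq:osc}, this is at most $C\fn(t)e(t)$. For $t=T$ it equals $\E\Lambda(Z_T)-\Lambda(z^*)$. That is at most $C\fm(s)$, since $\Lambda\le C(S+I)$ and $\E(S_T+I_T)\le\E(S_s+I_s)+b/\delta$.
\end{proof}

When $\sigma\ne0$, \eqref{eq:compare} allows the number of bad windows to grow with $T$, and each of them could enlarge $\fm$ and $\fn$. A counting argument shows that these losses do not accumulate.

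\begin{proposition}\label{prop:uniform}
There is $C$ such that the following holds with $\tau_0=C\fm(0)$. If $|\sigma|\le1/C$, $T\ge L$ and $J(u)\le\min J+1$, then
\begin{equation}\label{eq:uniform}
\fm(t)+\fn(t)\le C,\qquad \cD(s,t)\le C+C|\sigma|^2(t-s)\qquad\text{for }\tau_0\le s\le t\le T .
\end{equation}
On all of $[0,T]$, $\fm+\fn$ is bounded in terms of the parameters and an upper bound for $\fm(0)$.
\end{proposition}

\begin{proof}
Partition $[0,T]$ into windows by $0=s_0<\dots<s_N=T$, and write $\fm_l=\fm(s_l)$, $\fn_l=\fn(s_l)$. By lemma~\ref{lem:contract} and \eqref{eq:adj}, there is a constant $K\ge[\Lambda]$ such that
\[
\fm_{l+1}\le\theta_l\fm_l+K/2,\qquad \fn_l\le\theta_l\fn_{l+1}+K/2,
\]
where $\theta_l=1/4$ if $[s_l,s_{l+1}]$ is good and $\theta_l=\Theta$ otherwise. On a good window, $\fm_{l+1}>K$ implies $\fm_{l+1}\le\fm_l/2$. So $\hat\fm_l=\log_2^+(\fm_l/K)$ satisfies
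\[
\hat\fm_{l+1}+1_{\{\fm_{l+1}>K\}}\le\hat\fm_l+C\,1_{\{[s_l,s_{l+1}]\text{ is bad}\}} .
\]
The same inequality holds for $\fn$ with $l$ and $l+1$ exchanged.

Call $l$ an \emph{anchor} if $l\in\{0,N\}$ or if $\fm_l,\fn_l\le K$. Let $i<j$ be consecutive anchors, with $N_{\rm bad}$ bad windows between them. Then $\fn_j\le K$, and every $l$ with $i<l<j$ has $\fm_l>K$ or $\fn_l>K$. Summing the two inequalities gives
\[
j-i-1\le\hat\fm_i+CN_{\rm bad}.
\]
Either $\fm_j\le K$ or $s_j=T$, so \eqref{eq:bad} and lemma~\ref{lem:compare} give
\[
\Delta N_{\rm bad}\le\cD(s_i,s_j)\le C\fm_i+C|\sigma|^2(j-i).
\]
For small $\sigma$ we conclude that $j-i\le C\fm_i$.

Thus the first positive anchor occurs before time $C\fm(0)$, and later anchors are at most $CK$ windows apart. Propagating $\fm$ forward from the preceding anchor and $\fn$ backward from the next one gives the bounds on $\fm+\fn$. The bound on $\cD$ then follows from \eqref{eq:compare}.
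\end{proof}

\section{The switching function}\label{sec:switch}

The Hamiltonian is affine in $w$, with slopes
\begin{equation}\label{eq:slopes}
\begin{gathered}
\partial_\eta H=-\E q_y,\qquad \partial_vH=c_v-\tfrac1\beta-\E q_x,\\
\partial_\alpha H=c_\alpha+\E\big[I-c\beta S+\beta Iq_x-\beta Sq_y\big],
\end{gathered}
\end{equation}
where all functions are evaluated at $(t,Z_t)$. We now differentiate the switching function $\E q_y$.

A \emph{term of degree $j$} is an expression $S^iI^j$ or $S^iI^j\partial^\mu q$, multiplied by a polynomial in $\sigma_1^2,\sigma_2^2$. Here $i\in\mathbb Z$, and $\partial^\mu$ is a derivative in $z$ of order at least one.

\begin{lemma}\label{lem:chain}
There are finite sums of terms $g_0=q_y,g_1,\dots,g_4$ and $G$, whose coefficients do not involve the control, with the following properties. Put $\phi_j(t)=\E g_j(t,Z_t)$ and $\kappa(t)=\E G(t,Z_t)$.
\begin{itemize}
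\item[(a)] On every interval where $\alpha=0$ and $v=v^*$,
\begin{equation}\label{eq:chain}
\dot\phi_0=\phi_1,\qquad\dot\phi_1=\phi_2-k\phi_1,\qquad\dot\phi_2=\phi_3-k\phi_2,\qquad\dot\phi_3=\omega-k\phi_3,
\end{equation}
with $\omega=\phi_4-k\kappa$.
\item[(b)] Only derivatives of $q$ of order at most four occur, and those of order at least two have coefficients which vanish at $\sigma=0$.
\item[(c)] Let $g^0(z,\zeta)$ be the value of $g$ when $\sigma=0$ and $\nabla q=\zeta$. Then $(z^*,0)$ is the only common zero of $g_0^0,\dots,g_3^0$. Moreover $\kappa^*:=G^0(z^*,0)>0$ and $g_4^0(z^*,0)=k^*\kappa^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal A=\partial_t+\cL_u$ on an interval where $\alpha=0$ and $v=v^*$. Differentiating \eqref{eq:adj} gives
\[
\mathcal A\,\partial^\mu q=-\partial^\mu h-\sum_{0\ne\mu'\le\mu}\binom{\mu}{\mu'}\partial^{\mu'}F\cdot\nabla\partial^{\mu-\mu'}q .
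\]
The right side consists of terms of degree zero or one, and does not contain $\eta$. For $\pi=S^iI^j$,
\[
\mathcal A(\pi g)=(\cL_u\pi)g+\pi\mathcal Ag+\pi\big(i\sigma_1^2g_x+j\sigma_2^2g_y\big),
\]
and $\eta$ enters $\cL_u\pi$ only through $-jk\pi$. Hence every term $g$ of degree $j$ satisfies
\begin{equation}\label{eq:B}
\mathcal Ag=-jk\,g+\mathcal Bg,
\end{equation}
where $\mathcal Bg$ is a sum of terms of degree $j$ or $j+1$ which do not contain $\eta$. The operation $\mathcal B$ raises the order of a derivative of $q$ by at most one, and does so only with a factor $\sigma_1^2$ or $\sigma_2^2$.

Define $g_{j+1}=\mathcal Bg_j$. Since $\mathcal Aq_y=\beta Iq_x$ and $\mathcal Aq_x=(b/S)q_x-\beta Sq_y-h_x$, we find
\[
g_1=\beta Iq_x,\qquad g_2=\beta I\Big[\Big(\beta S+\frac bS\Big)q_x-\beta Sq_y-h_x+\sigma_2^2q_{xy}\Big].
\]
The key point is that $g_2$, like $g_1$, is purely of degree one. So $g_3$ has degrees one and two, and we let $G$ be its part of degree two. It\^o's formula and \eqref{eq:B} now give (a), and (b) follows from the property of $\mathcal B$ just noted.

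For (c), we compute
\[
g_3^0(z,0)=-\beta I\Big[\Big(2\beta S+\frac bS\Big)h_x+\Big(\frac bS-\beta I-\delta-v^*\Big)h_{xx}\Big],\qquad G^0(z,0)=\beta^2I^2h_{xx},
\]
where $h_x=c\beta S-b/(\beta S)$ and $h_{xx}>0$. The equations $g_0^0=g_1^0=0$ say that $\zeta=0$. Then $g_2^0=0$ says that $S=S^*$, and $g_3^0=0$ says that $I=I^*$. Finally, when $\sigma=0$ the operator $\mathcal A$ is differentiation along the ordinary differential system for $(z,\nabla q)$. For $k=k^*$ this system has the equilibrium $(z^*,0)$. At that point $g_4^0-k^*G^0-k^*g_3^0=0$, which completes the proof.
\end{proof}

Write $\Phi=(\phi_0,\phi_1,\phi_2,\phi_3)$. System \eqref{eq:chain} is not closed, so we need a description of its small solutions which uses little information about $\omega$.

\begin{lemma}\label{lem:ode}
Given $0<\underline m<\overline m$, there is $\eps_2>0$ with the following property. Let $\Phi$ be a Lipschitz solution of \eqref{eq:chain} on an interval $\mathcal I$, with $|\Phi|<\eps_2$ and $|k|\le\overline m$. Suppose that $m_\pm:\mathcal I\to[\underline m,\overline m]$ are continuous and that, almost everywhere,
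\[
-m_+\le\omega\le m_-,\qquad \omega=-m_+\text{ where }\phi_0>0,\qquad\omega=m_-\text{ where }\phi_0<0 .
\]
\begin{itemize}
\item[(a)] The zero set of $\Phi$ is an interval, and it contains every $t$ with $[t-1,t+1]\subset\mathcal I$.
\item[(b)] Suppose its right endpoint $t_0$ is interior to $\mathcal I$. Then the zeros of $\phi_0$ just to the right of $t_0$ are simple, and form a sequence $s_n\downarrow t_0$ satisfying \eqref{eq:ratio}. The number $\rho$ depends only on $m_+(t_0)/m_-(t_0)$. The symmetric statement holds at the left endpoint.
\end{itemize}
\end{lemma}

The proof is in the appendix. Part (a) uses an energy argument of the kind that gives compact support for higher order equations \cite{Bernis}. Part (b) follows by blowing up to the self-similar solutions of Fuller and Marchal \cite{Fuller,Marchal}.

Fix $\eps_2$ for the values
\[
\underline m=\tfrac12\kappa^*\big(\min(\eta^*,\eta_{\max}-\eta^*)-\nu\big),\qquad \overline m=\max(2\kappa^*\eta_{\max},\,\gamma+\delta+\eta_{\max}),
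\]
and put $\eta_{\rm s}=\phi_4/\kappa-\gamma-\delta$. We call a time \emph{regular} if at that time
\[
|\Phi|<\eps_2,\qquad \tfrac12\kappa^*<\kappa<2\kappa^*,\qquad|\eta_{\rm s}-\eta^*|<\nu,\qquad\partial_\alpha H>0,\qquad\big(c_v-\tfrac1\beta\big)\partial_vH>0 .
\]
The functions $\phi_j$, $\kappa$ and the slopes \eqref{eq:slopes} are defined and continuous on all of $[0,T]$, so the regular times form an open set. On an interval of regular times, an extremal has $\alpha=0$, $v=v^*$ and $\omega=\kappa(\eta_{\rm s}-\eta)$. It has $\eta=\eta_{\max}$ where $\phi_0>0$, and $\eta=0$ where $\phi_0<0$. Lemma~\ref{lem:ode} therefore applies on such an interval, with $m_+=\kappa(\eta_{\max}-\eta_{\rm s})$ and $m_-=\kappa\eta_{\rm s}$.

\section{Results}\label{sec:results}

It remains to show that enough times are regular. In the next two lemmas we consider a sequence of problems, with arbitrary horizons and initial laws, and controls such that $\sigma\to0$ and $J(u)-\min J\to0$. We display the index $n$ only on times. Convergence of random variables is in probability.

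\begin{lemma}\label{lem:limit}
Suppose that $\fm(t_n)+\fn(t_n)$ is bounded and that $Z_{t_n}$ converges to a deterministic point $\bar z$.
\begin{itemize}
\item[(a)] If $\Phi(t_n)=0$ for all $n$, then $\bar z=z^*$ and $\nabla q(t_n,z^*)\to0$.
\item[(b)] If $\bar z=z^*$ and $\nabla q(t_n,z^*)\to0$, then $t_n$ is regular for large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivatives of $q(t_n)$ of orders one to four are locally bounded, uniformly in $n$. Take a subsequence along which $\nabla q(t_n,\bar z)\to\zeta$. Let $g$ be one of $g_0,\dots,g_4,G$, or an integrand in \eqref{eq:slopes}. Then $g$ is bounded by a fixed multiple of $W^{9/2}$, so $g(t_n,Z_{t_n})$ is uniformly integrable. By lemma~\ref{lem:chain}(b), $\E g(t_n,Z_{t_n})\to g^0(\bar z,\zeta)$. Both claims now follow from lemma~\ref{lem:chain}(c), since in (b) we have $\partial_\alpha H\to c_\alpha+I^*-\sqrt{bc}>0$ and $\partial_vH\to c_v-1/\beta$.
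\end{proof}

\begin{lemma}\label{lem:between}
Let $s_n\le t_n\le r_n$, with $r_n-s_n\ge1$ and $|\sigma|^2(r_n-s_n)\to0$. Suppose that $\fm+\fn$ is uniformly bounded on $[s_n,r_n]$, and that $Z_{s_n}\to z^*$ and $Z_{r_n}\to z^*$. If $r_n-t_n\to\infty$ or $\nabla q(r_n,z^*)\to0$, then $t_n$ is regular for large $n$.
\end{lemma}

\begin{proof}
We have $e(s_n),e(r_n)\to0$, so $\cD(s_n,r_n)\to0$ by \eqref{eq:compare}. By lemma~\ref{lem:rigid}, $Z_{t_n}\to z^*$, and $\dev\to0$ uniformly on subintervals of $[s_n,r_n]$ of bounded length. By lemma~\ref{lem:limit}(b), it suffices to show that $\nabla q(t_n,z^*)\to0$.

Let $r_n'\in[t_n,r_n]$ with $r_n'-t_n$ bounded. By \eqref{eq:adj},
\[
\nabla q(t_n,z^*)=\nabla\big(P_{t_n,r_n'}q(r_n')\big)(z^*)+\int_{t_n}^{r_n'}\E\Big[(\nabla_z Z_r^{t_n,z^*})^{\top}\nabla\Pi\big(Z_r^{t_n,z^*},u(r)\big)\Big]dr .
\]
By (C), $Z_r^{t_n,z^*}\to z^*$ uniformly on this interval. Since $|\nabla\Pi(z^*,w)|\le C\alpha$, the integral tends to zero; lemma~\ref{lem:moments} supplies uniform integrability.

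Passing to a subsequence, $r_n-t_n$ either tends to infinity or stays bounded. In the first case take $r_n'=t_n+jL$. These $j$ windows are eventually good, so the first term is $O(4^{-j})$, and $j$ is arbitrary. In the second case take $r_n'=r_n$. The first term then tends to zero, because $\nabla q(r_n,z^*)\to0$ and $\fn(r_n)$ is bounded.
\end{proof}

\begin{proposition}\label{prop:regular}
There are $\sigma_0,\eps_0>0$ and $\theta\ge L$, depending only on $\nu$ and the parameters, with the following property. Let $|\sigma|\le\sigma_0$, $J(u)\le\min J+\eps_0$ and $\tau_0+\theta\le t\le T$. If $t\le T-\theta$, or if $\Phi$ has a zero in $[t,T]$, then $t$ is regular.
\end{proposition}

\begin{proof}
Otherwise, for each large $n$ there is a counterexample $t_n$ with $\sigma_0=\eps_0=1/n$ and $\theta=n$. By \eqref{eq:uniform}, $\cD(t_n-n,t_n)\le C$. So $\cD=O(1/n)$ on some unit subinterval of $[t_n-n,t_n-n/2]$. By lemma~\ref{lem:rigid}, this subinterval contains a time $s_n$ with $Z_{s_n}\to z^*$.

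Suppose first that $t_n\le T-n$ along a subsequence. In the same way we find $r_n\in[t_n+n/2,t_n+n]$ with $Z_{r_n}\to z^*$, and lemma~\ref{lem:between} gives a contradiction.

In the remaining case there are $r_n\in[t_n,t_n+n]$ with $\Phi(r_n)=0$. Since $\fm(r_n)\le C$, we may assume that the law of $Z_{r_n}$ converges to a probability measure $\bar f$. We may also assume that the shifted controls $u(r_n+\cdot)$ converge weak-$*$ on bounded subsets of $(-\infty,0]$. We claim that $\bar f$ is a point mass.

Fix $j$ and divide $[r_n-jL,r_n]$ into $j$ windows. For $n\ge jL$, \eqref{eq:bad} and \eqref{eq:uniform} show that at most $C$ of them are bad, with $C$ independent of $j$. Lemma~\ref{lem:contract} and \eqref{eq:osc} then give
\[
\big|\E\varphi(Z_{r_n})-P_{r_n-jL,r_n}\varphi(z^*)\big|\le C4^{-j}[\varphi],\qquad\varphi\in C_c^\infty(\R^2).
\]
By (C), the second term converges to $\varphi(z_j)$ for a deterministic point $z_j$. Hence the point masses at $z_j$ converge to $\bar f$ as $j\to\infty$, which proves the claim.

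Now lemma~\ref{lem:limit}(a) gives $Z_{r_n}\to z^*$ and $\nabla q(r_n,z^*)\to0$. Lemma~\ref{lem:between} again gives a contradiction.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Take $\sigma_0,\eps_0,\theta$ from proposition~\ref{prop:regular}, with $\sigma_0,\eps_0$ small enough for proposition~\ref{prop:uniform}. Let $\tau=\tau_0+\theta+2$. Every time in $[\tau_0+\theta,T-\theta]$ is regular, so $\Phi=0$ on $[\tau-1,T-\tau+1]$ by lemma~\ref{lem:ode}(a).

Let $t_2$ be the last zero of $\Phi$. Since $\phi_0(T)=-c$, we have $t_2<T$. By proposition~\ref{prop:regular}, all times in $[\tau-1,t_2]$ are regular, and so are all times in a neighborhood of this interval. Lemma~\ref{lem:ode} shows that $\Phi=0$ on $[\tau-1,t_2]$ and that $\eta$ chatters to the right of $t_2$. This proves (b).

On an interval of regular times where $\Phi=0$, we have $\omega=0$, so $\eta=\eta_{\rm s}$ is continuous. If $\eta$ is $C^j$ there, then by \eqref{eq:B} the expectation of every term is $C^{j+1}$, and hence so is $\eta_{\rm s}$. This proves (a) with $t_1=\tau$.

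In the situation of (c), we instead let $t_1\le\tau-1$ be the first zero of $\Phi$. We claim that, for small $r_0$, we have $t_1>0$ and every time in $[t_1,\tau]$ is regular. Otherwise take a sequence of counterexamples with $r_0\to0$. Then $\fm(0)$ is bounded, and so are $\tau$ and $\fm+\fn$. By (C), along a subsequence $Z$ converges on bounded intervals to a deterministic path starting at $z_0$. We may assume that $t_1$ and $\tau$ converge too. Both are zeros of $\Phi$, so lemma~\ref{lem:limit}(a) gives
\[
Z_{t_1}\to z^*,\qquad Z_\tau\to z^*,\qquad\nabla q(\tau,z^*)\to0 .
\]
Since $z_0\ne z^*$, the limit of $t_1$ is positive. By lemma~\ref{lem:between}, all of $[t_1,\tau]$ is eventually regular. This contradiction proves the claim. Lemma~\ref{lem:ode}, applied on a neighborhood of $[t_1,t_2]$, now gives (c) and shows that (a) holds for this $t_1$.

If $\alpha_{\max}=v_{\max}=0$, then \eqref{eq:chain} holds on all of $[0,T]$. Put $\psi_j=\phi_j\exp\int_0^tk$. Then $\dot\phi_0$ is a positive multiple of $\psi_1$, while $\dot\psi_1=\psi_2$ and $\dot\psi_2=\psi_3$. By Rolle's theorem, an accumulation point of zeros of $\phi_0$ is an accumulation point of zeros of each of $\psi_1,\psi_2,\psi_3$. It is therefore a zero of $\Phi$. This proves (d).
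\end{proof}

Our first consequence concerns the two regularizations used in \cite{PR}, a total variation bound and an $L^2$ cost.

\begin{corollary}\label{cor:BV}
Assume \eqref{eq:A}, $|\sigma|\le\sigma_0$ and $T>2\tau$. Let $J_M$ be the minimum of $J$ over controls whose components have total variation at most $M$.
\begin{itemize}
\item[(a)] For every $M$ we have $J_M>\min J$. For all sufficiently large $M$, no minimizer of the constrained problem satisfies the pointwise minimum principle.
\item[(b)] The total variation of the treatment in any minimizer of $J(u)+\frac{\beta_2}2\int_0^T|u|^2dt$ over all controls tends to infinity as $\beta_2\downarrow0$.
\end{itemize}
\end{corollary}

\begin{proof}
The minimum $J_M$ is attained by Helly's theorem, so $J_M>\min J$ by theorem~\ref{thm:main}(b). Step functions are weak-$*$ dense among controls, so $J_M\le\min J+\eps_0$ for large $M$. An extremal with this cost would have infinite variation. This proves (a).

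If (b) failed, then along some sequence $\beta_2\to0$ the minimizers would converge weak-$*$ to a minimizer of $J$ whose treatment has bounded variation. This is impossible.
\end{proof}

\begin{remark}
The minimum principle in \cite[Theorem 3.2]{PR} is derived with needle variations. These can increase the total variation, so they need not be admissible in the constrained problem. In our setting, corollary~\ref{cor:BV} shows that the conclusion itself fails for all large $M$.
\end{remark}

A simple policy nevertheless does almost as well on long horizons, even against a policy-maker who observes the epidemic.

\begin{corollary}
Assume \eqref{eq:A} and $|\sigma|\le\sigma_0$. The cost of the constant control $u^*$ exceeds the expected cost of any progressively measurable $R_U$-valued control by at most $C\fm(0)+C|\sigma|^2T$.
\end{corollary}

\begin{proof}
The proofs of the moment bound in lemma~\ref{lem:moments}(a) and of \eqref{eq:cost} apply to progressively measurable controls. For any such control, $\cD\ge0$ and $\E\Lambda(Z_T)\le C\fm(0)$. For $u^*$, applying \eqref{eq:const} to $h$ and $\Lambda$ gives $\cD(0,T)-\E\Lambda(Z_T)\le C\fm(0)+C|\sigma|^2T$.
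\end{proof}

Finally, the conditions on the price of treatment cannot be dropped.

\begin{proposition}
Let $\sigma=0$ and $\alpha_{\max}=v_{\max}=0$, and let $f_0$ be a point mass. In place of \eqref{eq:A}, suppose that $\eta^*\notin[0,\eta_{\max}]$ or $I^*\le0$. Then, for every $T$, every optimal control is bang-bang with finitely many switches.
\end{proposition}

\begin{proof}
The classical minimum principle applies, and the computations in lemma~\ref{lem:chain} do not use \eqref{eq:A}. Suppose that zeros of $\phi_0$ accumulate at $t_0$. As in the proof of theorem~\ref{thm:main}(d), $\Phi(t_0)=0$ and zeros of $\psi_3$ accumulate at $t_0$. The state is deterministic, so at $t_0$ we have $(S,I)=(S^*,I^*)$ and $\nabla q=0$. This is impossible if $I^*\le0$. Otherwise $\kappa(t_0)>0$ and $\eta_{\rm s}(t_0)=\eta^*\notin[0,\eta_{\max}]$. Then $\omega=\kappa(\eta_{\rm s}-\eta)$ has a strict sign near $t_0$. So $\psi_3$ is strictly monotone there, a contradiction.
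\end{proof}

\section{Conclusions \& Future Work}\label{sec:conclusion}

Under \eqref{eq:A} and with small proportional noise, optimal treatment on a long horizon keeps the removal rate near $\sqrt{b/c}$ most of the time, and it cannot leave this regime with finitely many switches. For concentrated initial data away from the steady state, it cannot enter the regime with finitely many switches either. Averaging over uncertain initial data therefore does not make optimal $L^1$ controls regular, and growing oscillation in computed controls near a junction need not be a numerical artifact.

Several questions remain. Our constants $\sigma_0$ and $\tau$ come from compactness arguments and are not explicit. Lemma~\ref{lem:chain}(a) does not need small noise, but we do not know whether theorem~\ref{thm:main} extends to large noise. We have not described the entry to the singular arc for widely spread initial laws, nor the case of cheap NPIs. Lastly, noise proportional to $SI$ introduces a term of degree two into $g_1$, so the cancellation behind \eqref{eq:chain} is lost. It would be interesting to know whether this kind of noise restores bounded variation.

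\section*{Appendix: Proofs of Three Lemmas from Sections 3 and 4}

\begin{proof}[Proof of lemma~\ref{lem:moments}]
Let $\bar S=b/(\delta+v^*)$ and $\lambda_0=\beta\bar S-k^*$. The condition $I^*>0$ is equivalent to $\lambda_0>0$. Choose a smooth $\psi$ with $0\le\psi'\le\beta/(\delta+v^*)$, such that $\psi'=\beta/(\delta+v^*)$ on $[0,\bar S]$ and $\psi'=0$ on $[2\bar S,\infty)$. Put $N=S+I$ and $Y=e^{-\psi(S)}/I$. Along the noiseless dynamics,
\[
\frac d{dt}N^2\le-\delta N^2+C,\qquad \frac d{dt}\frac1S\le-\frac b{S^2}+\frac{\beta N+C}S\le-\frac1S+C(1+N^2),
\]
and
\begin{align*}
\dot Y/Y&=k-(1-\alpha)\beta S-\psi'(S)\big(b-(\delta+v)S\big)+(1-\alpha)\beta S\psi'(S)I\\
&\le-\lambda_0+(\eta-\eta^*)+C(\alpha+|v-v^*|)+CI .
\end{align*}
The last inequality is checked separately for $S\le\bar S$, $\bar S\le S\le2\bar S$ and $S\ge2\bar S$. Note that $IY\le C$.

Let $R=1+AN^2+1/S+Y$ for a large constant $A$. Let $\tilde R_t$ be the same sum evaluated at $Z_t$, with $Y$ multiplied by $\exp(-\int_s^t(\eta-\eta^*))$. The first and second $z$-derivatives of each summand are bounded by a multiple of that summand. So, for some $\lambda>0$, the drift of $\tilde R$ is at most
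\[
\big(-2\lambda+C(\alpha+|v-v^*|)+C|\sigma|^2\big)\tilde R+C,
\]
and its quadratic variation has rate at most $C|\sigma|^2\tilde R^2$. Likewise, $R(Z_t)$ has drift at most $CR$ and quadratic variation rate at most $C|\sigma|^2R^2$. It\^o's formula for $R^m$, with localization, gives the first bound in (a). Applied to $\tilde R^m$, it gives
\[
\frac d{dt}\|\tilde R\|_m\le\big(-2\lambda+C(\alpha+|v-v^*|)+Cm|\sigma|^2\big)\|\tilde R\|_m+C .
\]
If $\dev(s,t)\le1$, then $\tilde R$ and $R$ differ by a factor of at most $e$, and $\int_s^t(\alpha+|v-v^*|)\le2$. Gr\"onwall's inequality gives (b).

The variational equation is
\[
\dot\xi_1=-(b/S)\xi_1-(1-\alpha)\beta I\xi_2,\qquad\dot\xi_2=(1-\alpha)\beta S\xi_1 .
\]
In the differential of $|\xi|_{Z_t}^2$ the cross terms cancel, leaving
\[
d|\xi|_{Z_t}^2=\frac SI\xi_1^2\Big[\Big(\gamma+\eta-v+\sigma_2^2-\frac bS-(1-\alpha)\beta N\Big)dt+\sigma_1dB_1-\sigma_2dB_2\Big].
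\]
The drift is at most $C|\xi|^2_{Z_t}$. It\^o's formula for powers, applied to two orthonormal initial vectors, gives the second bound in (a).

In the Euclidean norm, $|\nabla_zZ_t|\le CR(z)R(Z_t)\Gamma_{s,t}(z)$, which proves (c) for $j=1$. For $j\ge2$, the derivative $\nabla_z^jZ_t$ solves the variational equation with a source. This source is a sum of products of lower derivatives of the flow with derivatives of $F$, which are $O(R)$. Duhamel's formula, the Markov property and H\"older's inequality give (c) by induction.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:contract}]
We may take $s=0$. We first choose $p,L,\eps_1$ so that
\begin{equation}\label{eq:key}
\big\|\Gamma_{0,t}(z)\,W(Z_t^{0,z})\big\|_4\le\tfrac18W(z)\qquad\text{if }L\le t\le2L,\quad\dev(0,t)\le\eps_1,\quad|\sigma|\le\eps_1 .
\end{equation}

Consider the flow with $\sigma=0$ and $u=u^*$. The classical Lyapunov function $S-S^*x+I-I^*y$ (see \cite{KW}) is proper and has derivative $-b(S-S^*)^2/(SS^*)$. By LaSalle's principle, $z^*$ is globally asymptotically stable. Its linearization has negative trace and positive determinant. Hence, for some $\lambda_1>0$, the Jacobian of this flow is $O(e^{-\lambda_1t})$, uniformly for initial points in the compact set $\{R\le2C_0\}$. Take any $p\ge(2C_0+\lambda_1)/\lambda$, and require $8pC_0\eps_1^2\le1$.

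If $R(z)\ge e^{\lambda t}$, then lemma~\ref{lem:moments} and H\"older's inequality bound the left side of \eqref{eq:key} by
\[
2e^{2C_0t}(2C_0)^pe^{-p\lambda t}W(z)\le C_pe^{-\lambda_1t}W(z).
\]
If $R(z)\le e^{\lambda t}$, suppose first that $\sigma=0$ and $u=u^*$. From time $t'=\lambda^{-1}\log R(z)\le t$ onward, the solution lies in $\{R\le2C_0\}$. So the left side is at most
\[
C_pe^{C_0t'}e^{-\lambda_1(t-t')}\le C_pe^{-\lambda_1t}W(z).
\]
Choose $L$ with $C_pe^{-\lambda_1L}\le1/16$ and $(2C_0e^{-\lambda L})^{5p}\le1/4$. The pairs $(t,z)$ with $L\le t\le2L$ and $R(z)\le e^{\lambda t}$ form a compact set. By (C) and uniform integrability, \eqref{eq:key} holds on this set once $\eps_1$ is small. This proves \eqref{eq:key}. For an arbitrary control and $t\le2L$, lemma~\ref{lem:moments}(a) gives the same estimate with a larger constant in place of $1/8$. Both bounds on $P_{0,t}W^5$ follow from parts (a) and (b) of that lemma.

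Now differentiate $P_{0,t}\varphi$ up to four times. The leading term of the $j$th derivative has norm at most $[\varphi]_j\E(\Gamma_{0,t}W(Z_t))^j$. Every other term contains $\nabla^i\varphi$ with $1\le i<j$. By lemma~\ref{lem:moments}, it is at most $C_{p,L}[\varphi]_iW(z)^iR(z)^{n}$, with an exponent $n$ independent of $p$ and $L$. For $p\ge n$, under the conditions of \eqref{eq:key}, we get
\[
[P_{0,t}\varphi]_j\le\tfrac18[\varphi]_j+C_{p,L}\sum_{i<j}[\varphi]_i,\qquad1\le j\le4 .
\]
For an arbitrary control and $t\le 2L$, the same holds with a larger constant in place of $1/8$. The seminorm $[\varphi]=\sum_{j=1}^4a^j[\varphi]_j$, where $0<a\le1$ and $3aC_{p,L}\le1/8$, has the required properties.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:ode}]
Give $\phi_j$ the weight $4-j$, and let $\langle\Phi\rangle=\sum_{j=0}^3|\phi_j|^{1/(4-j)}$. Define
\[
\cE_0=\phi_1\phi_2-\phi_0\phi_3,\qquad\cE_1=\phi_2\phi_3^3+\frac{\phi_0\phi_1}{(\phi_0^6+\phi_1^8)^{1/12}},
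\]
where the fraction is zero if $\phi_0=\phi_1=0$. Both functions are $C^1$ and homogeneous of weight five. The terms of \eqref{eq:chain} containing $k$ contribute $O(\langle\Phi\rangle^5)$ to their time derivatives. Apart from these terms,
\[
\dot\cE_0=\phi_2^2-\phi_0\omega\ge\phi_2^2+\underline m|\phi_0|,\qquad\dot\cE_1\ge\Psi(\Phi).
\]
Here $\Psi$ is obtained by replacing the term $3\phi_2\phi_3^2\omega$ with $-3\overline m|\phi_2|\phi_3^2$. It is continuous and homogeneous of weight four, and it equals $\phi_3^4+|\phi_1|^{4/3}$ when $\phi_0=\phi_2=0$. By compactness, $\phi_2^2+\underline m|\phi_0|+a\Psi$ is positive on $\{\langle\Phi\rangle=1\}$ for a small $a>0$. So, for small $\eps_2$, the function $\cE=\cE_0+a\cE_1$ satisfies
\begin{equation}\label{eq:energy}
\dot\cE\ge c_1\langle\Phi\rangle^4\ge5c_2|\cE|^{4/5},
\end{equation}
with $c_1,c_2>0$ depending only on $\underline m,\overline m$.

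Between two zeros of $\Phi$, the nondecreasing function $\cE$ vanishes identically. By \eqref{eq:energy}, so does $\Phi$. Next, $\cE(s)>0$ implies $\cE(s+r)\ge(c_2r)^5$, and $\cE(s)<0$ implies $\cE(s-r)\le-(c_2r)^5$. Choose $\eps_2$ so that $|\cE|<(c_2/2)^5$. If $[t-1,t+1]\subset\mathcal I$, then $\cE=0$ on $[t-\frac12,t+\frac12]$, and so $\Phi=0$ there. This proves (a).

For (b), let $t_0=0$, and write $m_\pm$ for $m_\pm(0)$. For small $t>0$, \eqref{eq:energy} gives $\cE(t)\ge(c_2t)^5$, while integrating \eqref{eq:chain} gives $\phi_j(t)=O(t^{4-j})$. So every sequence $\eps\downarrow0$ has a subsequence along which the functions $\eps^{j-4}\phi_j(\eps t)$ converge locally uniformly to the derivatives $\varphi^{(j)}$, $0\le j\le3$, of a function $\varphi$ on $[0,\infty)$. These four derivatives vanish together at $t=0$ and at no other time. The function $\varphi'''$ is Lipschitz, with $\varphi^{(4)}=-m_+$ where $\varphi>0$ and $\varphi^{(4)}=m_-$ where $\varphi<0$.

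Let $U=m_+\max(\varphi,0)+m_-\max(-\varphi,0)$. Differentiation shows that, for $t>0$,
\[
\varphi'\varphi''-\varphi\varphi'''=\int_0^t\big((\varphi'')^2+U\big)>0,\qquad\varphi'\varphi'''-\tfrac12(\varphi'')^2+U=0 .
\]
At each positive zero of $\varphi$, the numbers $\varphi',\varphi'',\varphi'''$ are therefore nonzero, have the same sign, and satisfy $2\varphi'\varphi'''=(\varphi'')^2$. On an interval where $\varphi$ has one sign, it is a quartic whose leading coefficient has the opposite sign. Such an interval cannot be unbounded, and it cannot begin at $0$. So the positive zeros form an increasing sequence $(r_n)_{n\in\mathbb Z}$ with limits $0$ and $\infty$.

Let $A_n=|\varphi''(r_n)|$ and $B_n=|\varphi'''(r_n)|$. Let $m_n\in\{m_+,m_-\}$ be the value of $|\varphi^{(4)}|$ on $(r_n,r_{n+1})$, and write $r_{n+1}-r_n=\xi_nA_n/B_n$. Evaluating the quartic and its derivatives at $r_{n+1}$ gives
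\[
\frac{m_nA_n}{B_n^2}=Q(\xi_n),\qquad\frac{A_{n+1}}{A_n}=\frac{(\xi_n+2)(\xi_n+3)}{\xi_n},\qquad\frac{B_{n+1}}{B_n}=\frac{3(\xi_n+2)^2}{\xi_n^2},
\]
where $Q(\xi)=4\xi^{-1}+12\xi^{-2}+12\xi^{-3}$. It follows that
\begin{equation}\label{eq:rec}
Q(\xi_{n+1})=\frac{4m_{n+1}}{9m_n}\Big(1+\frac1{(\xi_n+2)^3}\Big),\qquad\frac{r_{n+2}-r_{n+1}}{r_{n+1}-r_n}=\frac{\xi_{n+1}(\xi_n+3)}{3(\xi_n+2)} .
\end{equation}
The function $Q$ is a decreasing bijection of $(0,\infty)$ with $|d\log Q/d\log\xi|\ge1$. The corresponding derivative of $1+(\xi+2)^{-3}$ is at most $1/3$ in absolute value. Thus $\log\xi_n\mapsto\log\xi_{n+1}$ is a contraction with bounded range, and it depends only on $m_{n+1}/m_n$. These maps alternate with period two. They therefore have exactly one orbit indexed by $\mathbb Z$, and this orbit has period two.

By \eqref{eq:rec}, $r_{n+3}-r_{n+2}=\rho(r_{n+1}-r_n)$ for all $n$, where $\rho$ depends only on $m_+/m_-$. Summing gives $r_{n+2}=\rho r_n$, so $\rho>1$. When $m_+=m_-$, one recovers Fuller's ratio $\sqrt\rho\approx4.13$.

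The rescalings of $\phi_0$ converge in $C^1$ on compact sets, and every limit has only simple positive zeros. So the small positive zeros of $\phi_0$ are simple and form a sequence $s_n\downarrow0$. Rescaling with $\eps=s_{n+2}$ shows that $s_n/s_{n+2}\to\rho$. Finally, $(\phi_0,-\phi_1,\phi_2,-\phi_3)(-t)$ solves \eqref{eq:chain} with $-k(-t)$ and $\omega(-t)$ in place of $k$ and $\omega$. This gives the statement at the left endpoint.
\end{proof}

\end{document}
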